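# Extending Pre-Selected Projects to Within $O(\sqrt{\log n})$ of the Best Attainable EJR+ Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting, a voting rule may have to build on projects that are already fixed. For approval ballots and cost satisfaction, Baychkov, Brill, and Utke showed that a variant of the Method of Equal Shares then achieves EJR+ up to any project with respect to a certain share of the budget. We observe that its outcome can fall short of the best attainable share by a factor linear in the number $n$ of voters. In the same model, we give a deterministic polynomial-time rule that keeps their guarantee, never overspends, and comes within a factor $O(\sqrt{\log n})$ of the best attainable share for every instance and every pre-selected set. The same rule comes within a factor $O(1/\varepsilon)$ of the best share attainable with a $1-\varepsilon$ fraction of the remaining money. It rounds a linear program whose integrality gap we determine to be $\Theta(\sqrt{\log n})$. Assuming the Small-Set Expansion Hypothesis, a constant factor with $\varepsilon=0$ is NP-hard to achieve, even for unit costs and no pre-selected projects.

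## 1 Introduction

In participatory budgeting (PB), residents vote on which public projects to fund. Often part of the decision is settled before a proportional rule gets its turn. Some projects may be mandatory, and others may have been chosen for their popularity. The rule must then use the remaining money to make the whole outcome as proportional as it can.

Baychkov, Brill, and Utke (2026) model this situation with *mixed voting rules*, which run several rules in sequence. They measure proportionality by *$\alpha$-budget EJR+ up to any project*, which protects the claims that groups would have under an $\alpha$ share of the budget. Their main result (Theorem 2) is that the Method of Equal Shares (MES) with their *Value-Based* pre-allocation satisfies this axiom for an explicit share $\alpha^{\mathrm{VB}}$. This share is at least the fraction of the budget still available, and they show that no rule can promise more than that fraction on all inputs.

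On a particular input, however, much more may be possible. Let $\alpha^*$ be the best share attained by any feasible extension of the pre-selected projects. We show that $\alpha^*$ can exceed $1$ while MES attains only $O(1/n)$ (Proposition 1). This raises the question of how close an efficient rule can get to $\alpha^*$.

**Our Contribution.** We work with approval ballots, cost satisfaction, arbitrary costs, and an arbitrary pre-selected set. Our main result (Theorem 1) is a deterministic polynomial-time rule, Extend, that satisfies EJR+ up to any project for all of the following shares at once:

1. the share $\alpha^{\mathrm{VB}}$;
2. a share of $\Omega(\alpha^*/\sqrt{\log n})$;
3. for every $\varepsilon\in(0,1/2]$, a share of $\Omega(\varepsilon)$ times the best one attainable with a $1-\varepsilon$ fraction of the available money.

In particular, if the pre-selected projects can be completed to an outcome satisfying the full axiom, Extend attains a share of $\Omega(1/\sqrt{\log n})$. The hidden constants are large, so the gain in the last two guarantees is asymptotic.

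The rule combines a repair procedure (Section 3) with a linear program that can be rounded with no increase in cost (Section 4). The order $\sqrt{\log n}$ is tight for this program, and under the Small-Set Expansion Hypothesis every constant factor is NP-hard (Section 5). For committees of size $k$, the factor improves to $O(\sqrt{\log\min\{n,k\}})$ (Section 6). The negative results of Section 5 are proved in Appendix A.

**Related Work.** EJR+ is due to Brill and Peters (2023), and MES for PB to Peters et al. (2021). Bardal et al. (2025) use scaled axioms to quantify proportionality. Apart from Baychkov et al. (2026), the closest work is that of Becker and Frank (2025). They study the smallest quota for which justified representation (JR) and its extensions can be satisfied in a given committee election. They prove NP-completeness for JR and give algorithms for interval domains. Elkind et al. (2021) study small sets that provide JR, and Boehmer et al. (2025) show that it is NP-complete to decide whether two given candidates belong to a common JR committee. Jiang and Goel (2025), as described by Springham (2026), optimize committee cost under a factor-two relaxation of EJR+. We know of no earlier approximation guarantee for the best EJR+ share on unrestricted profiles.

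Other recent work strengthens the axiom while keeping a fixed quota, reaching the core and related notions (Becker et al., 2026; Skowron, 2026a,b; Neoh and Teh, 2026). We keep the axiom and optimize the share.

We use several standard ideas. Our relaxation truncates coefficients as in knapsack-cover inequalities (Carr et al., 2000) and linearizes products in the spirit of Sherali and Adams (1990). The rounding uses sampling followed by alteration (Srinivasan, 2001), a random threshold as in prize-collecting problems, and the method of conditional expectations (see Williamson and Shmoys, 2011).

## 2 Preliminaries

An instance has voters $N=\{1,\dots,n\}$, a finite set $P$ of projects with costs $c(p)>0$, approval sets $A_i\subseteq P$, and a budget $B$. The set $N_p$ of supporters of each project $p$ is nonempty. An *outcome* is a set $W\subseteq P$, and it gives voter $i$ satisfaction $\mu_i(W)=c(A_i\cap W)$. We write $z_+=\max\{z,0\}$ and $H_n=\sum_{r=1}^n 1/r$. Running times refer to rational inputs encoded in binary.

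Within a mixed rule, each rule receives a rule budget $B_R\le B$ and a pre-selected set $P_0$ with $c(P_0)\le B_R$. It must return an *extension*, that is, a set $W\supseteq P_0$ with $c(W)\le B_R$. This set is pre-selected for the next rule. The *available money* is $M=B_R-c(P_0)$.

**Definition 1.** For $t\ge0$, a *$t$-violation* of $W$ is a pair $(p,S)$ with $p\notin W$ and $\emptyset\ne S\subseteq N_p$ such that
$$\mu_i(W)+c(p)\le t|S|\qquad\text{for all } i\in S.$$
An outcome satisfies *$\alpha$-budget EJR+ up to any project* if it has no $(\alpha B/n)$-violation.

We allow $\alpha>1$. Let $\tau(W)$ be the least $t$ for which $W$ has a $t$-violation, with $\tau(P)=\infty$. It can be computed by sorting the supporters of each project by satisfaction. The *share* of $W$ is $n\tau(W)/B$, so $W$ satisfies the axiom exactly for the values of $\alpha$ below its share. A $t$-violation of $W$ is also a $t$-violation of every subset of $W$. Hence later rules in a mixed rule cannot lower the share.

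**Definition 2.** Let $\alpha^*_\varepsilon$ be the largest share of an outcome $W\supseteq P_0$ with $c(W\setminus P_0)\le(1-\varepsilon)M$. The *best attainable share* is $\alpha^*=\alpha^*_0$.

**Pre-allocation (Baychkov et al., 2026).** A pre-allocation method assigns each voter a payment $\pi_i\ge0$ for $P_0$. It then divides $M$ into budgets $b_i\ge0$ that maximize $\min_i(\pi_i+b_i)$. Using these budgets, MES repeatedly buys the project that its supporters can pay for with the smallest maximum payment per unit of satisfaction.

For the Value-Based method, let $P_0^p=\{d\in P_0:|N_d|\ge|N_p|\}$. Let $v^*$ be the largest value of $|N_p|$ among projects $p\notin P_0$ with $c(P_0^p)+c(p)\le B_R$, or $0$ if there is no such project. The payments are
$$\pi_i=\sum_{d\in A_i\cap P_0}\frac{c(d)}{\max\{|N_d|,v^*\}}.$$
Put $t^{\mathrm{VB}}=\min_i(\pi_i+b_i)$ and $\alpha^{\mathrm{VB}}=nt^{\mathrm{VB}}/B$. Since the budgets sum to $M$,
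$$\sum_{i\in N}(t^{\mathrm{VB}}-\pi_i)_+\le M.\tag{1}$$

## 3 Repairing a Partial Outcome

Our basic procedure is the Greedy Justified Candidate Rule of Brill and Peters (2023), adapted to costs and to a given starting set.

**Method 1. Repair$(Q,t)$:** Start with $W=Q$. For $\ell=n,n-1,\dots,1$, as long as $W$ has a $t$-violation $(p,S)$ with $|S|=\ell$, add $p$ to $W$ and charge $c(p)/\ell$ to each member of $S$. ⋄

**Lemma 1.** *The output $W$ of Repair$(Q,t)$ has no $t$-violation. Moreover:*

*(a) For each charged voter $i$, there is a $t$-violation $(p,S)$ of $Q$ with $i\in S$ such that $i$ pays at most $t-\mu_i(Q)/|S|$ in total.*

*(b) If $D\subseteq N$ contains at least half of $S$ for every $t$-violation $(p,S)$ of $Q$, then $c(W\setminus Q)\le2t|D|$.*

*Proof.* Adding projects creates no violations, so none remains at the end. For the same reason, every violation used is a violation of $Q$.

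Let $(p,S)$ be the last violation for which $i$ is charged. The projects she pays for have total cost at most $t|S|-\mu_i(Q)$. Group sizes never increase, so she pays at most a $1/|S|$ fraction of each. This proves (a). In (b), the voters in $D$ pay at least half of every added project, and each of them pays at most $t$. ∎

This already recovers the Value-Based guarantee. The first step of the next proof adapts Case 2 in the proof of Theorem 2 of Baychkov et al. (2026).

**Lemma 2.** *Repair$(P_0,t^{\mathrm{VB}})$ returns an extension.*

*Proof.* Let $t=t^{\mathrm{VB}}$, and let $(p,S)$ be a $t$-violation of $P_0$. We first show that $|N_p|\le v^*$. If not, then $c(P_0^p)+c(p)>B_R$. Let $\pi_i'$ be the part of $\pi_i$ paid for $P_0^p$. The other payments sum to at most $c(P_0\setminus P_0^p)$, so (1) gives
$$\sum_{i\in N}(t-\pi_i')_+\le M+c(P_0\setminus P_0^p)=B_R-c(P_0^p)<c(p).$$
But every $i\in S$ has $\pi_i'\le\mu_i(P_0)/|S|\le t-c(p)/|S|$. The sum is therefore at least $c(p)$, a contradiction.

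Thus $|S|\le v^*$, and $\pi_i\le\mu_i(P_0)/|S|$ for all $i\in S$. By Lemma 1(a), each voter pays at most $(t-\pi_i)_+$. Now apply (1). ∎

To approach $\alpha^*$, a rule must look ahead. The projects needed by small groups may also satisfy a larger group, making that group's own project unnecessary.

**Proposition 1.** *For infinitely many $n$, there is a unit-cost instance with a pre-selected set such that $\alpha^*>1$, but MES has share at most $9/(n-7)$. This holds for each of the four pre-allocation methods of Baychkov et al., with or without their budget increase, and after any completion that only adds projects. The pre-selected projects are the most approved ones.*

*Proof.* Let $u$ be a positive multiple of $3$. There are three *hub* voters, $3u$ *leaf* voters, and four further voters, so $n=3u+7$. Let $B=B_R=nu/3$. The set $P_0$ consists of $B-3u$ projects approved by the four further voters, so $M=3u$. One project $p$ is approved by the three hubs. Each leaf has one project, approved by that leaf and one hub, and each hub approves $u$ of these.

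The extension $P\setminus\{p\}$ has $\tau=(u+1)/3$ and hence share $(u+1)/u>1$. An extension containing $p$ omits the project of some leaf. It therefore has $\tau\le1$ and share at most $3/u=9/(n-7)$.

Under all four methods, the hubs pay nothing for $P_0$. Each thus receives at least $M/n\ge1/3$, also after a budget increase. Project $p$ then has price $1/3$ per unit of satisfaction, while the leaf projects have price at least $1/2$. So MES selects $p$ first. ∎

Repair$(P_0,t)$ fails on this instance for every $t$ as well, since it either adds nothing or starts with $p$. We need a better starting set.

## 4 Rounding Fractional Outcomes

### 4.1 The Relaxation

For $x\in[0,1]^P$, write $y_p=1-x_p$ and $c(x)=\sum_p x_pc(p)$. Let $a_h(d)=\min\{1,c(d)/h\}$ be the progress that project $d$ makes toward a satisfaction target $h$, with $a_0(d)=1$.

**Definition 3.** For $T>0$, a vector $x\in[0,1]^P$ is *$T$-admissible* if $x_p=1$ for all $p\in P_0$ and
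$$\sum_{i\in N_p}\Big(y_p-\sum_{d\in A_i}a_h(d)\min\{x_d,y_p\}\Big)_+\le(\ell-1)\,y_p\tag{2}$$
for all $p\in P$ and $\ell\in\{1,\dots,n\}$ such that $h=\ell T/2$ is at least $c(p)$.

If $x$ lists the marginals of a lottery over outcomes, then $\min\{x_d,y_p\}$ bounds the probability that $d$ is selected and $p$ is not. Constraint (2) thus asks that few supporters of $p$ miss the target $h$ in the event that $p$ is left out.

**Lemma 3.** *(a) If $W\supseteq P_0$ and $\tau(W)\ge T$, then the indicator vector of $W$ is $T$-admissible. (b) Raising a coordinate to $1$ preserves admissibility. (c) A cheapest $T$-admissible vector can be found in polynomial time.*

*Proof.* (a) If $p\in W$, both sides of (2) vanish. If $p\notin W$, the term of voter $i$ is at most $1$, and it vanishes when $\mu_i(W)\ge h$. At most $\ell-1$ supporters have $\mu_i(W)<h$, since otherwise $\tau(W)<2h/\ell=T$.

(b) The constraints of the raised project become trivial, and the others can only become weaker.

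(c) Replace each minimum by a variable bounded above by both arguments. Replace each positive part by a nonnegative variable bounded below by its argument. This gives a linear program of polynomial size, which is feasible by (a) with $W=P$. ∎

The rest of this section proves the following.

**Proposition 2.** *Let $x$ be $T$-admissible and let $\lambda\ge4$ be an integer. Suppose that*

- *(A) $\lambda^2\ge H_n$, or*
- *(B) every positive $y_p$ is at least $2/\lambda$.*

*Then one can compute, in deterministic polynomial time, an outcome $W\supseteq P_0$ with $c(W)\le c(x)$ that has no $t$-violation for $t=T/(2^{15}\lambda)$.*

Fix $x$, $T$, $\lambda$, and $t$ as in the statement, and let
$$\Phi=\sum_{p\in P}\min\{x_p,y_p\}\,c(p).$$
We will select the projects whose $y_p$ lies below a random threshold. In expectation, this costs $\Phi$ less than $x$. The savings pay for a random sample of the other projects and for a final repair.

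### 4.2 Satisfaction Levels

For $h\ge0$ and $\theta\in(0,1]$, define
$$f_i(h,\theta)=\sum_{d\in A_i}a_h(d)\min\{x_d/\theta,\,1\}.$$
This function is nonincreasing in both arguments. As a function of $h$, it is continuous, constant near $0$, and tends to $0$ as $h$ grows.

The *level* $L_i(\theta)$ is the largest $h$ with $f_i(h,\theta)\ge1/2$, or $0$ if there is none. It is an optimistic estimate of the satisfaction of $i$ in an event of probability $\theta$. Write $m_i=L_i(1/2)$. Then
$$f_i(m_i,1/2)\le1/2,\quad\text{with equality if } m_i>0.\tag{3}$$
Between consecutive project costs, $f_i(h,1/2)$ is affine in $1/h$, so $m_i$ can be computed exactly in polynomial time.

**Lemma 4.** *If $0<\theta\le y_p$ and $h\ge c(p)$, then at most $4h/T$ supporters of $p$ have $L_i(\theta)\le h$.*

*Proof.* Let $\ell=\lfloor2h/T\rfloor+1$ and $h'=\ell T/2>h$. If $\ell>n$, then $n\le2h/T$ and we are done. Otherwise, consider (2) for $p$ and $\ell$. A supporter with $L_i(\theta)\le h$ has $f_i(h',y_p)\le f_i(h',\theta)<1/2$. Her term, $y_p(1-f_i(h',y_p))_+$, therefore exceeds $y_p/2$. There are at most $2(\ell-1)\le4h/T$ such supporters. ∎

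Sampling will typically give voter $i$ a constant fraction of $m_i$. This may be too little if $L_i(\theta)$ is much larger than $m_i$, so we bound how often that happens. Call a project $d$ *light* if $x_d<1/2$, and define
$$\theta_i=4\sum_{\text{light } d\in A_i}x_d\,a_{\lambda m_i}(d),\qquad \theta_{\min}=\min\big(\{1/2\}\cup\{y_p:y_p>0\}\big).$$

**Lemma 5.** *(a) If $0<\theta\le1/2$ and $L_i(\theta)>\lambda m_i$, then $\theta\le\theta_i$.*

*(b) We have $\sum_{i:\,\theta_i\ge\theta_{\min}}\theta_i\le32\lambda\Phi/T$.*

*Proof.* (a) By (3), the values $a_{m_i}(d)$ of the non-light projects in $A_i$ sum to at most $1/2$. Each of these projects thus has $c(d)<m_i$, and together they contribute at most $1/(2\lambda)\le1/4$ to $f_i(\lambda m_i,\theta)$. Since $f_i(\lambda m_i,\theta)\ge1/2$, the light projects contribute at least $1/4$. Their contribution is at most $\theta_i/(4\theta)$, so $\theta\le\theta_i$.

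(b) Write $\theta_i=\theta_i'+\theta_i''$, where $\theta_i'$ collects the terms with $c(d)\ge m_i$. A light project $d$ has $y_d>1/2$, so Lemma 4 applies to it with $\theta=1/2$. In particular, at most $4c(d)/T$ of its supporters have $m_i\le c(d)$. List its other supporters by nondecreasing $m_i$. By Lemma 4 again, the $r$-th of them has $m_i\ge rT/4$. Hence
$$\sum_{i\in N_d:\ m_i>c(d)}\frac1{m_i}\le\frac{4H_n}{T}.\tag{4}$$
We now sum over the light projects. Since $\sum_{\text{light } d}x_dc(d)\le\Phi$, we obtain
$$\sum_i\theta_i'\le\frac{16\Phi}{T},\qquad\sum_i\theta_i''\le\frac{16H_n\Phi}{\lambda T}.$$
Under (A), the total is at most $16(1+\lambda)\Phi/T\le32\lambda\Phi/T$.

Under (B), we have $\theta_{\min}\ge2/\lambda$. By (3),
$$\theta_i''\le\frac4\lambda\sum_{\text{light } d\in A_i}x_d\,a_{m_i}(d)\le\frac1\lambda.$$
So $\theta_i\ge\theta_{\min}$ implies $\theta_i\le2\theta_i'$, and the sum in question is at most $32\Phi/T$. ∎

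### 4.3 Threshold, Sample, and Repair

For $\theta\in(0,1/2]$, define
$$Q_\theta=\{p:y_p<\theta\},\qquad R_\theta=\sum_{d\notin Q_\theta}x_dc(d),\qquad F_\theta=\{i:\theta_i\ge\theta\}.$$
Note that $P_0\subseteq Q_\theta$.

**Lemma 6.** *Given $\theta\in(0,1/2]$, one can compute in deterministic polynomial time an outcome $W\supseteq Q_\theta$ that has no $t$-violation and costs at most*
$$\beta(\theta)=c(Q_\theta)+\tfrac38R_\theta+2t|F_\theta|.$$

*Proof.* Form a random set $Q$ by adding each $d\notin Q_\theta$ to $Q_\theta$ independently with probability $x_d/4$. By Lemma 5(a), every voter $i\notin F_\theta$ has $L_i(\theta)\le\lambda m_i$. Let $N'=\{i\notin F_\theta:m_i>0\}$, and for $i\in N'$ let
$$Y_i=\sum_{d\in A_i\cap Q}a_{m_i}(d)\le\frac{\mu_i(Q)}{m_i}.$$
Every project $d$ lies in $Q$ with probability at least $x_d/4$. By (3), this gives $\mathbb EY_i\ge f_i(m_i,1/2)/8=1/16$. Call $i\in N'$ *unlucky* if $Y_i\le1/32$. The number of unlucky voters is at most
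$$\Psi=2^{10}\sum_{i\in N'}(Y_i-\mathbb EY_i)^2.$$

*The cost of repairing $Q$.* Let $(p,S)$ be a $t$-violation of $Q$, and put $h=|S|T/8$. Then $y_p\ge\theta$ and $c(p)\le t|S|\le h$. By Lemma 4, at least half of the members of $S$ have $L_i(\theta)>h$. If such a member is not in $F_\theta$, then $m_i>h/\lambda$. She therefore belongs to $N'$ and has
$$Y_i\le\frac{\lambda t|S|}{h}=\frac{8\lambda t}{T}\le\frac1{32}.$$
So at least half of $S$ is unlucky or in $F_\theta$. By Lemma 1(b), the output of Repair$(Q,t)$ costs at most
$$c(Q)+2t\Psi+2t|F_\theta|.\tag{5}$$

*The expectation of (5).* Fix $d\notin Q_\theta$ and $s\in(0,1)$. If $i\in N'$ has $a_{m_i}(d)^2>s$, then $L_i(\theta)\le\lambda m_i\le\lambda c(d)/\sqrt s$. Since $y_d\ge\theta$, Lemma 4 gives
$$\sum_{i\in N_d\cap N'}a_{m_i}(d)^2=\int_0^1\big|\{i\in N_d\cap N':a_{m_i}(d)^2>s\}\big|\,\mathrm ds\le\int_0^1\frac{4\lambda c(d)}{T\sqrt s}\,\mathrm ds=\frac{8\lambda c(d)}T.$$
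By independence,
$$\mathbb E\Psi\le2^{10}\sum_{d\notin Q_\theta}\frac{x_d}4\cdot\frac{8\lambda c(d)}T=\frac{2^{11}\lambda R_\theta}T.$$
Thus $2t\,\mathbb E\Psi\le R_\theta/8$. Also $\mathbb E\,c(Q)=c(Q_\theta)+R_\theta/4$, so the expectation of (5) is at most $\beta(\theta)$.

*Derandomization.* With the numbers $\mathbb EY_i$ held fixed, (5) is an explicit quadratic polynomial in independent indicator variables. Set these variables one at a time, never increasing the conditional expectation. This yields a set $Q$ for which (5) is at most $\beta(\theta)$. Return Repair$(Q,t)$. ∎

*Proof of Proposition 2.* Draw $\xi$ uniformly from $(0,1/2]$ and let $\theta=\max\{\xi,\theta_{\min}\}$. Each $y_p$ is either $0$ or at least $\theta_{\min}$, so $p\in Q_\theta$ exactly when $y_p<\xi$. This has probability $(1-2y_p)_+=x_p-\min\{x_p,y_p\}$. Therefore
$$\mathbb E\,c(Q_\theta)=c(x)-\Phi,\qquad\mathbb ER_\theta=\sum_dx_d\min\{1,2y_d\}\,c(d)\le2\Phi.$$
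A voter with $\theta_i<\theta_{\min}$ is never in $F_\theta$. Any other voter is in $F_\theta$ with probability at most $2\theta_i$. Lemma 5(b) gives $\mathbb E|F_\theta|\le64\lambda\Phi/T$, and so
$$\mathbb E\,\beta(\theta)\le c(x)-\Phi+\tfrac34\Phi+\tfrac1{256}\Phi\le c(x).$$

Hence some $\theta$ has $\beta(\theta)\le c(x)$. Rounding it up to the nearest element of $\{y_p:0<y_p\le1/2\}\cup\{1/2\}$ leaves $Q_\theta$ unchanged and can only shrink $F_\theta$. It is thus enough to try these at most $|P|+1$ values and apply Lemma 6 to the best one. ∎

## 5 Proportionality for Extend

We can now define our rule. Let $\lambda_n=\max\{4,\lceil\sqrt{H_n}\rceil\}=O(\sqrt{\log n})$, and let $c_{\min}$ be the smallest project cost.

**Method 2. Extend:** If $c(P)\le B_R$, return $P$. Otherwise, start a list of outcomes with Repair$(P_0,t^{\mathrm{VB}})$. For each $T=2^jc_{\min}/n$ with $j\in\{0,1,\dots\}$ and $T\le c(P)$, compute a cheapest $T$-admissible vector $x$ and add the following outcomes to the list.

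1. The outcome of Proposition 2 for $x$ and $\lambda_n$, using condition (A).
2. For each integer $\lambda$ with $4\le\lambda<\lambda_n$, the outcome of Proposition 2 for $x^\lambda$ and $\lambda$, using condition (B). Here $x^\lambda$ is obtained from $x$ by raising to $1$ every coordinate with $y_p<2/\lambda$.

Among the listed outcomes that cost at most $B_R$, return one with the largest share. ⋄

**Theorem 1.** *Extend is a deterministic polynomial-time voting rule for approval-based PB with cost satisfaction. Consider any mixed rule containing Extend, and let $\alpha^{\mathrm{VB}}$, $\alpha^*$, and $\alpha^*_\varepsilon$ refer to the input that Extend receives. The outcome of the mixed rule satisfies $\alpha$-budget EJR+ up to any project for each of the following values:*

$$\text{(i) }\ \alpha=\alpha^{\mathrm{VB}};\qquad\text{(ii) }\ \alpha=\frac{\alpha^*}{2^{16}\lambda_n};\qquad\text{(iii) }\ \alpha=\frac{\varepsilon\,\alpha^*_\varepsilon}{2^{18}}\ \text{ for every }\varepsilon\in(0,\tfrac12].$$

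*Proof.* It suffices to consider the output of Extend. The outcome $P$ has no violations, so assume $c(P)>B_R$. There are $O(1+\log(n\,c(P)/c_{\min}))$ values of $T$. Lemma 3 and Proposition 2 therefore show that the list can be computed in polynomial time.

(i) By Lemmas 1 and 2, the first listed outcome is an extension with no $t^{\mathrm{VB}}$-violation. In particular, the rule is well defined.

(ii) Let $W^*$ attain $\alpha^*$. Since $W^*\ne P$, we have $c_{\min}/n\le\tau(W^*)\le c(P)$. The rule thus tries some $T$ with $\tau(W^*)/2<T\le\tau(W^*)$. By Lemma 3(a), the corresponding vector has $c(x)\le c(W^*)\le B_R$. Step 1 then lists an extension $W$ with
$$\tau(W)>\frac{T}{2^{15}\lambda_n}>\frac{\tau(W^*)}{2^{16}\lambda_n}.$$

(iii) Let $\lambda=\lceil2/\varepsilon\rceil$, so that $4\le\lambda\le4/\varepsilon$. If $\lambda\ge\lambda_n$, the claim follows from (ii) and $\alpha^*\ge\alpha^*_\varepsilon$. Otherwise, let $W^*$ attain $\alpha^*_\varepsilon$ and choose $T$ as before. The vector $x$ spends at most $(1-\varepsilon)M$ outside $P_0$. Only coordinates larger than $1-\varepsilon$ are raised, so $x^\lambda$ spends at most $M$ outside $P_0$. Step 2 then lists an extension $W$ with $\tau(W)>\tau(W^*)/(2^{16}\lambda)\ge\varepsilon\tau(W^*)/2^{18}$. ∎

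We next ask whether the loss in (ii) is necessary. For our relaxation, its order is exactly right.

**Proposition 3.** *For infinitely many $n$, there is a unit-cost instance with $P_0=\emptyset$ in which every extension has $\tau\le1$, although some $T$-admissible vector with $T=\Omega(\sqrt{\log n})$ costs at most $B_R$.*

For arbitrary efficient rules, we have a weaker, conditional bound. The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases, given a regular graph with vertex set $V$:

- some set of $\delta|V|$ vertices has expansion at most $\eta$;
- every set of $\delta|V|$ vertices has expansion at least $1-\eta$.

Here the expansion of a set $S$ in a $d$-regular graph is the number of edges leaving $S$, divided by $d|S|$.

**Theorem 2.** *Assuming the Small-Set Expansion Hypothesis, it is NP-hard to approximate $\alpha^*$ within any constant factor, even for unit costs and $P_0=\emptyset$.*

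Shares can be computed in polynomial time. Under the hypothesis, and unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule therefore attains a constant fraction of $\alpha^*$ on all inputs. In this sense, the constant factor in Theorem 1(iii) requires $\varepsilon>0$.

## 6 Extension to Multiwinner Voting

In multiwinner voting, all costs are $1$ and $B=k$ is the committee size. EJR+ up to any project then coincides with EJR+ in the form used by Baychkov et al. (2026). Here the approximation factor can be bounded independently of the number of voters.

**Corollary 1.** *For multiwinner instances with $n,k\ge2$, Theorem 1 remains true if $H_n$ is replaced by $\min\{H_n,\,2\lceil\log_2(4k)\rceil\}$ in the definition of $\lambda_n$. The factor in (ii) becomes $O(\sqrt{\log\min\{n,k\}})$.*

*Proof.* The proof of Theorem 1 only rounds vectors with $c(x)\le k$, so the rule may skip all others. For such a vector, (3) shows that every positive $m_i$ satisfies $1/2\le2k/m_i$, that is, $m_i\le4k$. The quantity $H_n$ enters only through (4). By Lemma 4, for each $j\ge1$ the supporters with $2^{j-1}<m_i\le2^j$ contribute at most $8/T$ to the left side of (4). That side is therefore at most $8\lceil\log_2(4k)\rceil/T$. ∎

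## 7 Conclusion

For approval ballots and cost satisfaction, one polynomial-time rule meets the Value-Based guarantee and comes within $O(\sqrt{\log n})$ of the best attainable EJR+ share. The main step is a rounding procedure that gives up some proportionality but adds no cost.

Several questions remain. Proposition 3 concerns only our relaxation, and Theorem 2 excludes only constant factors, so the exact approximability of $\alpha^*$ is open. We have not optimized the constants or evaluated Extend on real elections. Finally, Baychkov et al. extend their guarantee to Strong EJR+ (Skowron, 2026b) under more general satisfaction functions. Our results do not cover that setting, and it would be interesting to approximate the best attainable share there too.

## A Omitted Proofs

### A.1 A Layered Instance

Both negative results use the same construction. Fix an integer $\gamma\ge2$, and let $q=16\gamma$ and $K=16\gamma q+8$. Take a positive integer $s$ and put $s_j=2^{K-j}s$. For $j=1,\dots,K$, let $G_j$ be a regular graph of degree $d_j\ge1$ on a set $V_j$ of at least $s_j$ vertices. For $S\subseteq V_j$, let $e_j(S)$ be $2/d_j$ times the number of edges inside $S$. Thus $e_j(S)\le|S|$, and a nonempty set $S$ has expansion $1-e_j(S)/|S|$.

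Let $\Delta$ be the least common multiple of the degrees, and let $g_j=2^jq\Delta$. The product $\sigma=s_jg_j$ does not depend on $j$. Put $Z=2\gamma q\sigma$, so that $K\sigma/8=Z+\sigma$. All projects have unit cost.

- **Voters.** Each vertex of $G_j$ has a *block* of $g_j$ voters, divided into $q$ equal *cells*. These blocks form *layer* $j$.
- **Edge projects.** Each edge of $G_j$ has $g_j/(2d_j)$ projects, approved by the blocks of its endpoints.
- **Link projects.** For each way to choose one cell from every layer, there are $Z$ projects approved by the chosen cells.

Each voter in layer $j$ approves $g_j/2$ edge projects, and the edges inside $S\subseteq V_j$ account for $e_j(S)g_j/4$ projects. Let $E\ge K\sigma/4$ be the total number of edge projects. Set $B=B_R=E-\sigma$ and $P_0=\emptyset$.

**Lemma 7.** *(a) If every $G_j$ has a set $S_j$ with $|S_j|=s_j$ and $e_j(S_j)\ge s_j/2$, then some extension has $\tau\ge\gamma$.*

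*(b) Suppose that, for every $r\ge0$ and all sets $S_j\subseteq V_j$ with $|S_j|\le rs_j$,*
$$\sum_{j=1}^K\frac{e_j(S_j)}{s_j}\le4r+1.\tag{6}$$
*Then every extension has $\tau\le1$.*

*Proof.* (a) Select all edge projects except those of edges inside the sets $S_j$. This omits at least $K\sigma/8=Z+\sigma$ projects, so we can afford $Z$ link projects. Choose them by cycling through the $qs_j$ cells of $S_j$, in all layers at once. Each of these cells then approves $Z/(qs_j)=2\gamma g_j$ selected link projects.

An omitted edge project in layer $j$ has $2g_j$ supporters, each with satisfaction at least $2\gamma g_j$. It is therefore part of no $\gamma$-violation. Next, every voter in layer $j$ has satisfaction at least $g_j/2$. Consider a group of supporters of a link project, and let $j$ be the highest layer it meets. The group has fewer than $2g_j/q$ members, and $\gamma\cdot2g_j/q<g_j/2$. So it is part of no $\gamma$-violation either.

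(b) Let $W$ have $\tau(W)>1$ and contain $z$ link projects. Let $S_j$ be the set of endpoints of the edges of $G_j$ that have an omitted project.

Consider the block of a vertex in $S_j$. A voter in this block who approves at most $g_j/4$ selected link projects has $\mu_i(W)+1\le3g_j/4$. Since there is no $1$-violation, there are fewer than $3g_j/4$ such voters. The block thus receives total satisfaction more than $g_j^2/16$ from link projects. The whole layer receives $zg_j/q$ from them. Hence $|S_j|\le rs_j$ for $r=16z/(q\sigma)$.

By (6), the number of omitted edge projects is at most
$$\frac\sigma4\sum_{j=1}^K\frac{e_j(S_j)}{s_j}\le\frac{16z}q+\frac\sigma4\le z+\frac\sigma4.$$
So $c(W)\ge E-\sigma/4>B$, and $W$ is not an extension. ∎

### A.2 Proof of Proposition 3

Take $s=1$, and let every $G_j$ be the complete graph on $2^K$ vertices. Then $\log n=\Theta(K)=\Theta(\gamma^2)$. Since $e_j(S)\le|S|^2/2^K$, a set with $|S_j|\le rs_j$ has
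$$e_j(S_j)/s_j\le\min\{2^j,\ r^22^{-j}\}.$$
The layers with $2^j\le r$ contribute at most $2r$ in total, and so do the others. Thus (6) holds, and every extension has $\tau\le1$.

Set $x_p=1-2^{-j}$ for the edge projects of layer $j$, and $x_p=(q2^K)^{-K}$ for all link projects. The link projects have total mass $Z$, and each layer saves $\sigma/4$ on edge projects. So $c(x)=E-K\sigma/4+Z\le B$. We check (2) for $T=\gamma$, where $h=\ell\gamma/2\ge1$ and $a_h(d)=1/h$ for all $d$.

Let $p$ be an edge project of layer $j$. Each supporter approves link projects of total mass $Z/(q2^K)=2\gamma g_jy_p$, and each link project $d$ has $x_d\le y_p$. If $\ell\le4g_j$, then $h\le2\gamma g_j$ and all terms of (2) vanish. Otherwise, the left side is at most $2g_jy_p\le(\ell-1)y_p$.

Let $p$ be a link project. Every edge project $d$ has $\min\{x_d,y_p\}\ge y_p/2$. The term of a supporter in layer $j$ therefore vanishes unless $g_j<4h$. Fewer than $8h/q=\ell/4$ supporters lie in such layers. Hence at most $\ell-1$ terms are positive, and each is at most $y_p$.

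So $x$ is $\gamma$-admissible, with $\gamma=\Omega(\sqrt{\log n})$. ∎

### A.3 Proof of Theorem 2

Fix $\gamma$, and hence $K$. Starting from $\rho_0=1$, define constants for $j=1,\dots,K$ in turn. Let $\eta_j=1/(6K\rho_{j-1}^2)$, let $\delta_j$ be the constant that the hypothesis provides for $\eta_j$, and let $\rho_j=\max\{2\rho_{j-1},1/\delta_j\}$.

Apply the $K$ corresponding reductions to one instance of SAT. This gives regular graphs $G_j'$ with target set sizes $s_j'=\delta_j|V_j'|$. We may assume $s_j'\ge2$, since otherwise the instance can be decided directly. Define $e_j'$ for $G_j'$ in the same way as $e_j$.

If the formula is satisfiable, each $G_j'$ has a set $S$ of size $s_j'$ with $e_j'(S)\ge s_j'/2$. If it is not, every set $S$ of that size has $e_j'(S)\le\eta_js_j'$. In the latter case, sets of all sizes satisfy
$$e_j'(S)\le\eta_j\big(s_j'+2|S|^2/s_j'\big).\tag{7}$$
For smaller sets, this follows by adding vertices. For larger sets, a uniformly random subset of size $s_j'$ retains each edge with probability at least $(s_j')^2/(2|S|^2)$.

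We now adjust the sizes. Let $s=\prod_js_j'$ and $w_j=2^{K-j}s/s_j'$. Obtain $G_j$ from $G_j'$ by replacing each vertex with $w_j$ copies and each edge with a complete bipartite graph. Then $s_j=w_js_j'=\delta_j|V_j|$. Since $K$ is constant, the resulting layered instance has polynomial size. If the formula is satisfiable, we take all copies of the sets above, and Lemma 7(a) gives an extension with $\tau\ge\gamma$.

Suppose that the formula is unsatisfiable, and let $S\subseteq V_j$. Form $S'\subseteq V_j'$ by including each vertex independently, with probability equal to the fraction of its copies that lie in $S$. With $\nu=|S|/w_j$, we have $e_j(S)=w_j\,\mathbb E\,e_j'(S')$ and $\mathbb E|S'|^2\le\nu^2+\nu$. By (7) and $2\nu\le\nu^2+1$,
$$e_j(S)\le w_j\eta_j\Big(s_j'+\frac{3\nu^2+1}{s_j'}\Big)\le3\eta_js_j\Big(1+\frac{|S|^2}{s_j^2}\Big).$$
Consequently, whenever $|S_j|\le rs_j$,
$$e_j(S_j)/s_j\le\min\{\rho_j,\ r,\ 3\eta_j(1+r^2)\}.$$

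The layers with $\rho_j<r$ contribute at most $2r$ to the left side of (6), because the $\rho_j$ at least double. The first layer with $\rho_j\ge r$, if there is one, contributes at most $r$. Each later layer has $r\le\rho_{j-1}$ and contributes at most $6\eta_j\rho_{j-1}^2=1/K$. So (6) holds, and Lemma 7(b) shows that every extension has $\tau\le1$.

It is therefore NP-hard to distinguish $\alpha^*\ge\gamma n/B$ from $\alpha^*\le n/B$. Since $\gamma$ was arbitrary, the theorem follows. ∎
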